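# Verifiable Implementations of Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing a black box for differential privacy takes a number of queries that grows polynomially with the number of possible outputs, even if an untrusted description of the box is available. We ask whether the owner of an algorithm can avoid this cost by implementing it differently, with part of its randomness in a public seed that the verifier can replay. We show that every $\varepsilon$-differentially private algorithm has such an implementation, with exactly the same output distribution, whose verification cost depends only on the privacy parameters. We also determine the optimal cost when a description is available. For fixed $c>1$, verifying $(c\varepsilon,\delta)$-privacy takes $\tilde\Theta(\delta^{-1-1/(2(c-1))})$ queries. Verifying $(\varepsilon,\delta)$-privacy takes $\exp\big(\frac{\varepsilon}{2(1+e^{-\varepsilon})\delta}\big)$ queries, up to a factor polynomial in $1/\delta$. With no description, the cost is at most squared, up to the same lower-order factors.

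## 1 Introduction

An organisation that deploys differential privacy (DP) may want to convince an outside auditor that its software is private. Gilbert and McMillan (2018) studied this task for an auditor who can only run the software. For an algorithm with $n$ possible outputs, their testers for approximate DP use on the order of $n$ queries with no side information, and $\sqrt n$ queries with a full but untrusted description. A polynomial dependence on $n$ is unavoidable. Since $n$ is exponential in the length of the output, this excludes most algorithms of interest.

These bounds treat the black box as given. An honest owner, however, wants to pass the test and can build the box accordingly. *Does every private algorithm have an implementation whose privacy is cheap to verify?*

We give the owner one freedom: some of the randomness may come from a public seed $s$, which the verifier can reuse. The other coins stay hidden inside the box. Write $P_D$ for the output distribution of the original algorithm on database $D$, and $P_{D,s}$ for the output distribution given the seed.

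**Definition 1 (Verifiable implementation).** A seeded algorithm $\mathcal B=\{P_{D,s}\}$ *implements* $\mathcal A=\{P_D\}$ if $\mathbb E_sP_{D,s}=P_D$ for every $D$. It is *$(\varepsilon',\delta)$-verifiable with $q$ queries* if every ordered pair of neighbours $(D,D')$ has a $q$-query tester that:

1. (Completeness) ACCEPTS with probability at least $2/3$ if the black box is $\mathcal B$.
2. (Soundness) REJECTS with probability at least $2/3$ any black box, with the same seed distribution, whose joint release of seed and output violates $(\varepsilon',\delta)$-DP at $(D,D')$.

An implementation has the same accuracy as the original algorithm under every measure of accuracy. Soundness assumes nothing about the distributions used by a dishonest box.

We show that verifiable implementations always exist, at a cost independent of $n$, of the database size and of the data universe. The cost depends on how much the verified parameter $\varepsilon'=c\varepsilon$ exceeds the true parameter $\varepsilon$. Table 1 gives the bounds. Throughout,
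$$\rho=\frac{e^\varepsilon}{1+e^\varepsilon}.$$
We fix $\varepsilon>0$ and $c$, and take $\delta$ sufficiently small. Implied constants may depend on $\varepsilon$ and $c$, and a tilde hides powers of $\ln(1/\delta)$.

**Table 1.** Queries per pair of databases. Upper bounds hold for some implementation of every $\varepsilon$-DP algorithm. Lower bounds hold for every implementation of some $\varepsilon$-DP algorithm, and apply to both columns.

| Verified guarantee | No information | Full information |
|---|---|---|
| $(c\varepsilon,\delta)$, $c>1$ | $\tilde O\big(\delta^{-1-\frac1{c-1}}\big)$ [Theorem 11] | $\tilde\Theta\big(\delta^{-1-\frac1{2(c-1)}}\big)$ [Theorems 6, 13] |
| $(\varepsilon,\delta)$ | $e^{\rho\varepsilon/\delta}\,\delta^{-O(1)}$ [Theorem 11] | $\Omega\big(e^{\rho\varepsilon/(2\delta)}\big)$ [Theorem 5] |
| | | $e^{\rho\varepsilon/(2\delta)}\,\delta^{-O(1)}$ [Theorem 13] |

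For example, an owner who concedes a factor of two in $\varepsilon$ can be audited with $\tilde O(\delta^{-2})$ queries without describing the algorithm. With a description, the optimal cost is $\tilde\Theta(\delta^{-3/2})$. An owner who concedes nothing faces a cost exponential in $1/\delta$, even for randomised response.

The lower bounds have a different source from those for a given black box, where two databases already exhibit the difficulty. Every two-database algorithm has an implementation that is cheap to verify with no loss in $\varepsilon$ (Section 5). The costs in Table 1 arise because one implementation must serve all neighbouring pairs at once.

Our results concern queries rather than time. The general implementation evaluates the probabilities $P_D(y)$ for all $y$, so it need not be computationally efficient. We also leave open the exact exponents in the no information setting.

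After fixing the model in Section 2, we show the following.

- Outputs that are unlikely given the seed can carry an undetectable leak, and privacy forces such outputs to exist (Section 3).
- Every private algorithm can be implemented so that few outputs are possible given the seed and the database (Section 4).
- Replaying seeds suffices to verify such an implementation (Section 5).
- With a description, the verifier matches the lower bounds (Section 6).

## 2 Background and Problem Formulation

Outputs lie in $[n]$. The upper bounds allow any set of databases with a symmetric neighbour relation. In the lower bounds, databases are subsets of a finite universe, and neighbours differ by adding or removing one record.

**Definition 2.** For nonnegative vectors $p,p'$ on $[n]$, define:

- *(Hockey-stick divergence)* $d_\varepsilon(p,p')=\sum_y(p(y)-e^\varepsilon p'(y))_+=\max_E\{p(E)-e^\varepsilon p'(E)\}$.
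- *(Squared Hellinger distance)* $H^2(p,p')=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2$.

### 2.1 Privacy Definitions

An algorithm is $(\varepsilon,\delta)$-*approximate DP* (aDP) if $d_\varepsilon(P_D,P_{D'})\le\delta$ for all neighbours. It is $\varepsilon$-*pure DP* (pDP) if this holds with $\delta=0$. Seeds come from a distribution on a standard Borel space that does not depend on the database, and $P_{D,s}$ is measurable in $s$.

**Definition 3.** For a seeded algorithm, let
$$\Delta_\varepsilon(D,D')=\mathbb E_s\,d_\varepsilon(P_{D,s},P_{D',s}).$$
The algorithm has

- *width* $J$ if $\mathbb E_s|\operatorname{supp}P_{D,s}|\le J$ for every $D$;
- *margin* $\theta\in(0,1/2]$ at $(\varepsilon',\delta)$ if $\Delta_{\varepsilon'-\theta}(D,D')\le(1-\theta)\delta$ for all neighbours.

The quantity $\Delta_\varepsilon$ is the hockey-stick divergence between the joint laws of seed and output. Soundness in Definition 1 therefore means rejecting every box with $\Delta_{\varepsilon'}(D,D')>\delta$. By convexity, a bound on $\Delta_{\varepsilon'}$ also gives privacy when the seed is withheld.

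The identity $p-e^{\varepsilon-\theta}p'=e^{-\theta}(p-e^\varepsilon p')+(1-e^{-\theta})p$ gives
$$\Delta_{\varepsilon-\theta}\le\Delta_\varepsilon+\theta\qquad(\theta\ge0).\tag{1}$$

### 2.2 Problem Formulation

A query is a pair $(D,s)$. The box answers with an independent sample from its distribution for that pair. As in Gilbert and McMillan (2018), it keeps no state between queries.

A *full information* (FI) tester may depend on the whole claimed implementation. It may adaptively query any databases with any seeds.

A *no information* tester depends only on the privacy parameters and the pair $(D,D')$. It may draw fresh seeds and reuse earlier ones, but it may not choose their values.

### 2.3 Related Work

The closest work is Gilbert and McMillan (2018), from which we take the two information settings. Liu and Oh (2019) found the minimax rate for estimating $d_\varepsilon$ from samples, which at constant accuracy corresponds to order $n/\log n$ samples. Shi, Wang and Ma (2026) study when privacy trade-off functions can be tested from finitely many samples. Interactive proofs reduce the cost of many distribution testing problems to about $\sqrt n$ samples, and in general no further (Chiesa and Gur, 2018; Herman and Rothblum, 2022). In all of these works, the distributions being tested are given.

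Other approaches look inside the computation. Cebere et al. (2026) replay the randomness of instrumented code to find accidental bugs. Bell et al. (2024) certify the execution of private mechanisms cryptographically. Our soundness is unconditional and requires no instrumentation.

Our implementation adapts the Poisson private representation of Liu, Chen, Özgür and Li (2024), which builds on Li and El Gamal (2018). For the purpose of compression, they select a Poisson point at position $u$ with weight $u^{-a}$, where $a>1$. This simulates the algorithm exactly and is $2a\varepsilon$-DP. They remove the factor of two under approximate DP when $a$ is very close to one. We make the positions public, and we cap and truncate the weights. This removes the factor of two under approximate DP for every $a$, and bounds the width.

Shared randomness also reduces the number of likely outputs in the equivalence between privacy and replicability (Bun et al., 2023). Related ideas appear in randomness-efficient noise addition (Canonne, Su and Vadhan, 2025; Kalinin and Pagh, 2026). To our knowledge, the cost of verifying the best implementation of a given algorithm has not been studied.

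## 3 Lower Bounds via Covert Channels

Call an output *light* if its probability given the seed is at most $t$. The total light mass is
$$L_t(D,s)=\sum_yP_{D,s}(y)\,\mathbf 1[P_{D,s}(y)\le t].$$
A dishonest owner can concentrate this mass on a small secret set, whose appearance then signals the database. A version of the standard birthday argument shows that the verifier will not notice.

**Lemma 4 (Covert channel).** Suppose $\mathcal B$ is $(\varepsilon',\delta)$-verifiable with $q$ queries in the FI setting. Then $\Delta_{\varepsilon'}(D,D')\le\delta$ for all neighbours. Moreover, if $0<t\le\delta$, $m>0$ and $q^2mt\le e^{-2\varepsilon'}/4$, then every database $D$ that has a neighbour satisfies
$$\mathbb E_s\min\{m,L_t(D,s)\}\le6e^{2\varepsilon'}\delta.$$

*Proof.* The first claim holds because no tester can both accept and reject $\mathcal B$ with probability $2/3$.

Suppose the second claim fails at $D$, and fix a neighbour $D'$. Write $p_s=P_{D,s}$, $p'_s=P_{D',s}$ and $\mu_s=\min\{m,L_t(D,s)\}$. When $\mu_s>0$, let $\nu_s$ be $p_s$ conditioned on the light outputs, and put $k_s=\lceil\mu_s/(2e^{2\varepsilon'}t)\rceil$. Draw independent $Y_{s,1},\dots,Y_{s,k_s}\sim\nu_s$ and replace $p_s$ by
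$$\tilde p_s=p_s-\mu_s\nu_s+\frac{\mu_s}{k_s}\sum_{i=1}^{k_s}\chi_{Y_{s,i}},$$
where $\chi_y$ is the point mass at $y$. Leave all other distributions unchanged.

Every resulting box must be rejected. Indeed, the set $E=\{Y_{s,1},\dots,Y_{s,k_s}\}$ satisfies
$$\tilde p_s(E)\ge\mu_s,\qquad p_s(E)\le\tfrac12e^{-2\varepsilon'}\mu_s+t,\qquad p'_s(E)\le e^{\varepsilon'}p_s(E)+d_{\varepsilon'}(p'_s,p_s).$$
Hence
$$\mathbb E_s\,d_{\varepsilon'}(\tilde p_s,p'_s)\ge\tfrac12\mathbb E_s\mu_s-e^{2\varepsilon'}t-e^{\varepsilon'}\delta>\delta.$$

Now couple the two boxes. On query $(D,s)$, with probability $\mu_s$ both select a uniform *slot* $(s,i)$ with $i\le k_s$. The honest box then returns a fresh sample from $\nu_s$, and the modified box returns $Y_{s,i}$. Otherwise both sample proportionally to $p_s-\mu_s\nu_s$. The transcripts can be made to agree until a slot is reused.

Each query selects a slot with probability at most $m$. Given the past, a later query selects that same slot with probability at most $\mu_s/k_s\le2e^{2\varepsilon'}t$. So a slot is reused with probability at most $q^2mte^{2\varepsilon'}\le1/4$. Some modified box is therefore accepted with probability at least $5/12$, contradicting soundness.

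For an uncountable seed space, we make this construction measurable as follows. Take a finite measurable partition of the seeds, and let $Y_{s,i}$ be the $U_{C,i}$-quantile of $\nu_s$. Here $C$ is the cell containing $s$, and the $U_{C,i}$ are independent and uniform on $(0,1)$. The coupling can now also fail if the honest run queries two distinct seeds in one cell. The probability of this tends to zero along refining partitions that separate points, so the contradiction persists. ∎

### 3.1 No Loss in $\varepsilon$

Randomised response maps $x\in\{0,1\}^N$ to $y\in\{0,1\}^N$, keeping each bit independently with probability $\rho$ and flipping it otherwise. It is $\varepsilon$-pDP. Without a seed, Lemma 4 with $m=1$ and $t=\rho^N$ shows that verification needs $\Omega(\rho^{-N/2})$ queries as $N\to\infty$. A seed can remove the dependence on $N$, but the following cost remains.

**Theorem 5 (Lower bound, $c=1$).** If an implementation of randomised response on $N\ge\delta^{-4}$ bits is $(\varepsilon,\delta)$-verifiable with $q$ queries in the FI setting, then $q=\Omega(e^{\rho\varepsilon/(2\delta)})$.

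The idea is to flip a bit of $x$ on which $x$ and $y$ agree. The pair $(x,y)$ remains typical, while $\ln(1/P_{x,s}(y))$ must usually increase by about $\varepsilon$. The law of this quantity is thus nearly invariant under a shift, so it must be spread over a long interval.

*Proof.* Let $\bar q=\max\{q,1/\delta\}$ and $t=e^{-2\varepsilon}/(4\bar q^2)$. Lemma 4 with $m=1$ gives $\mathbb E_sL_t(x,s)\le6e^{2\varepsilon}\delta$ for every $x$. Put
$$W=\varepsilon+\ln(1/t),\qquad\phi(u)=u\min\{W,\ln(1/u)\},\qquad\phi(0)=0.$$
On $[0,1]$ we have $0\le\phi(u)\le Wu$, and the slope of $\phi$ lies in $[-1,W]$. Also $e^\varepsilon\phi(e^{-\varepsilon}u)-\phi(u)\ge\varepsilon u\mathbf 1[u>t]$. Comparing $\phi(v)$ with $\phi(e^{-\varepsilon}u)$ gives, for $u,v\in[0,1]$,
$$e^\varepsilon\phi(v)-\phi(u)\ge\varepsilon u\mathbf 1[u>t]-W(u-e^\varepsilon v)_+-(e^\varepsilon v-u)_+.\tag{2}$$

Take $x$ and $i\in[N]$ uniformly, and let $x^i$ be $x$ with bit $i$ flipped. Substitute $u=P_{x,s}(y)$ and $v=P_{x^i,s}(y)$ in (2), and apply
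$$\langle\,\cdot\,\rangle=\mathbb E_{x,i,s}\sum_{y:\,y_i=x_i}(\,\cdot\,).$$

Since the implementation is exact, $\langle u\rangle=\rho$ and $\langle v\rangle=1-\rho$. Thus $\langle u-e^\varepsilon v\rangle=0$, and Lemma 4 gives
$$\langle(e^\varepsilon v-u)_+\rangle=\langle(u-e^\varepsilon v)_+\rangle\le\delta.$$
The right side of (2) therefore contributes at least $\varepsilon(\rho-6e^{2\varepsilon}\delta)-(W+1)\delta$.

For the left side, let $\alpha(x,y)$ be the fraction of coordinates on which $x$ and $y$ agree. Changing variables from $x$ to $x^i$ in the first term,
$$\langle e^\varepsilon\phi(v)-\phi(u)\rangle=(1+e^\varepsilon)\,\mathbb E_{x,s}\sum_y\phi(P_{x,s}(y))\,(\rho-\alpha(x,y)).$$
Under $y\sim P_x$, the variable $N\alpha$ is binomial with parameters $N$ and $\rho$. So this expression is at most
$$(1+e^\varepsilon)W\,\mathbb E|\alpha-\rho|\le\frac{(1+e^\varepsilon)W}{2\sqrt N}\le e^\varepsilon W\delta^2.$$

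Combining the two sides gives $W(\delta+e^\varepsilon\delta^2)\ge\rho\varepsilon-O(\delta)$, so $W\ge\rho\varepsilon/\delta-O(1)$. Since $W=2\ln\bar q+O(1)$, we get $\bar q=\Omega(e^{\rho\varepsilon/(2\delta)})$. This exceeds $1/\delta$ for small $\delta$, so $\bar q=q$. ∎

### 3.2 Constant Factor Loss in $\varepsilon$

**Theorem 6 (Lower bound, $c>1$).** For every sufficiently small $\delta$, there is an $\varepsilon$-pDP algorithm such that verifying $(c\varepsilon,\delta)$-DP for any of its implementations in the FI setting requires
$$\Omega\left(\frac{\delta^{-1-\frac1{2(c-1)}}}{\ln(1/\delta)}\right)$$
queries.

Here a lower bound on the average light mass is not enough. If that mass were concentrated on rare seeds, the verifier could spend all its queries on those seeds. We need an algorithm that forces light mass on many seeds. An exponential mechanism (McSherry and Talwar, 2007) with random scores has this property.

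**Lemma 7.** Let $\delta\in(0,1)$ and $N'\ge1$. There are a finite universe $\mathcal U$ with $|\mathcal U|>N'$, sets $S_z\subseteq[n]$ for $z\in\mathcal U$, and an $\varepsilon$-pDP algorithm $\{P_x\}$ on the subsets $x\subseteq\mathcal U$ of size at most $N'$, such that every $x$ satisfies the following.

(a) For distinct $y,y'$ and uniform $z\in\mathcal U\setminus x$,
$$\Pr[y\in S_z]\ge(1-\delta)\rho,\qquad\Pr[y,y'\in S_z]\le(1+\delta)\rho^2.$$

(b) For $y\sim P_x$, the vector $(\mathbf 1[y\in S_z])_{z\in x}$ is within total variation distance $\delta$ of independent Bernoulli$(1-\rho)$ variables.

*Proof.* Take $\mathcal U=[n]$, and put each $y$ in each $S_z$ independently with probability $\rho$. Let $\zeta=\delta/(2N')$ and define
$$\psi_z(y)=\begin{cases}\zeta+(1-\zeta)e^{-\varepsilon},&y\in S_z,\\ \zeta+(1-\zeta)e^{\varepsilon},&y\notin S_z,\end{cases}\qquad P_x(y)\propto\prod_{z\in x}\psi_z(y).$$
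Each $\psi_z(y)$ has mean one.

Consider the fraction of $z$ whose set contains a given output, the fraction whose set contains a given pair, and the fraction of $y$ with a given membership pattern on a given $x$. For fixed $N'$ there are polynomially many such fractions. By Hoeffding's inequality and a union bound, for large $n$ we can choose the sets so that all are within $n^{-1/3}$ of their means.

This gives (a) for large $n$. It also shows that the normalisers $n^{-1}\sum_y\prod_{z\in x}\psi_z(y)$ tend to one uniformly in $x$. Both values of $\psi_z$ lie strictly between $e^{-\varepsilon}$ and $e^\varepsilon$, so the algorithm is $\varepsilon$-pDP for large $n$.

Finally, the vector in (b) converges uniformly in law to independent Bernoulli variables with parameter $\zeta\rho+(1-\zeta)(1-\rho)$. That law is within $N'\zeta=\delta/2$ of the required one. ∎

*Proof of Theorem 6.* Let $b$ be a large constant, chosen at the end. The constants $C_1,C_2,C_3$ below depend only on $\varepsilon$ and $c$. Set
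$$t=(b\delta)^{c/(c-1)},\quad N=\lceil\delta^{-2}\rceil,\quad T=\Big\lceil c+\frac1\varepsilon\ln\frac8t\Big\rceil,\quad R_k=\min\Big\{e^{(c-1)\varepsilon k},\frac{e^{(c-k)\varepsilon}}t\Big\}.$$
For small $\delta$ we have $t\le\delta$ and $\delta T\le1$. Also $R_0=1$ and $R_T\le1/8$. The two geometric sequences defining $R_k$ cross at height $e^{(c-1)\varepsilon}/(b\delta)$, so
$$\sum_{k\ge0}R_k\le\frac{C_1}{b\delta}.\tag{3}$$

Take the algorithm of Lemma 7 with $N'=N+T$, and an implementation that is verifiable with $q$ queries. We suppress the seed and write $p_x=P_{x,s}$. We will follow the mass of an output $y$ while adding records that make $y$ less likely, and stop when $y$ becomes light.

Define $f_k(x,y)$ for $|x|=N+k$ recursively, starting from $f_0(x,y)=p_x(y)$. For $z\notin x$, let
$$h_k(x,z,y)=\frac{\mathbf 1[y\in S_z]}{\rho}\,f_k(x,y)\min\Big\{1,\frac{e^{c\varepsilon}p_{x\cup z}(y)}{p_x(y)}\Big\}$$
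if $p_x(y)>t$, and let $h_k(x,z,y)=0$ otherwise. For $|x|=N+k+1$, let $\lambda(x,y)$ be the fraction of $z\in x$ with $y\in S_z$, and put
$$\bar h_k(x,y)=\frac1{|x|}\sum_{z\in x}h_k(x\setminus z,z,y),\qquad f_{k+1}(x,y)=\frac{1-\rho}{\max\{1-\rho,\lambda(x,y)\}}\,\bar h_k(x,y).$$
The total mass and the stopped mass at step $k$ are
$$F_k=\sum_yf_k(x,y),\qquad G_k=\sum_yf_k(x,y)\mathbf 1[p_x(y)\le t].$$
Expectations below are over $s$ and a uniform set $x$ of the appropriate size. Removing a uniform element from a uniform $(N+k+1)$-set gives a uniform $(N+k)$-set together with a uniform element outside it.

*Pointwise bounds.* We claim that
$$f_k(x,y)\le e^{-\varepsilon k}\quad\text{and}\quad f_k(x,y)\le R_k\,p_x(y).\tag{4}$$
Both hold at $k=0$. If they hold at $k$, then
$$\bar h_k\le\frac\lambda\rho\,e^{-\varepsilon k},\qquad\bar h_k\le\frac\lambda\rho\,e^{c\varepsilon}\min\Big\{R_k,\frac{e^{-\varepsilon k}}t\Big\}\,p_x(y).\tag{5}$$
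Passing to $f_{k+1}$ replaces $\lambda/\rho$ by at most $(1-\rho)/\rho=e^{-\varepsilon}$. This proves (4) at $k+1$.

*Most of the mass stops.* By (4), the minimum in the definition of $h_k$ removes at most
$$\rho^{-1}R_k\big(p_x(y)-e^{c\varepsilon}p_{x\cup z}(y)\big)_+.$$
Lemma 7(a), the first claim of Lemma 4 and $\rho\ge1/2$ therefore give
$$\mathbb E\sum_y\bar h_k\ge(1-\delta)(\mathbb EF_k-\mathbb EG_k)-2R_k\delta.$$
By (5), we also have $\bar h_k-f_{k+1}\le2e^{c\varepsilon}R_k\,(\lambda-(1-\rho))_+\,p_x(y)$. Since $\mathbb E_sp_x=P_x$, Lemma 7(b) gives
$$\mathbb E\sum_y(\bar h_k-f_{k+1})\le2e^{c\varepsilon}R_k\Big(\frac1{2\sqrt N}+\delta\Big)\le3e^{c\varepsilon}R_k\delta.$$
Using $F_k\le R_k$, we obtain $\mathbb EF_{k+1}\ge\mathbb EF_k-\mathbb EG_k-6e^{c\varepsilon}R_k\delta$. Now $F_0=1$ and $F_T\le1/8$, so summing and applying (3) gives
$$\sum_{k<T}\mathbb EG_k\ge\frac78-\frac{6e^{c\varepsilon}C_1}b.\tag{6}$$

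*The mass does not concentrate on rare seeds and databases.* Let $z$ be uniform outside a uniform $(N+k)$-set $x$. By Jensen's inequality,
$$\mathbb EF_{k+1}^2\le\mathbb E\Big(\frac1\rho\sum_{y\in S_z}f_k(x,y)\Big)^2\le(1+\delta)\,\mathbb EF_k^2+4e^{-\varepsilon k}\,\mathbb EF_k.$$
The second inequality uses Lemma 7(a) for the off-diagonal terms and (4) for the diagonal terms. Thus $\max\{1,\mathbb EF_k^2\}$ grows by a factor of at most $1+\delta+4e^{-\varepsilon k}$ at step $k$. For $k\le T$ this gives
$$\mathbb EF_k^2\le C_2:=\exp\Big(1+\frac4{1-e^{-\varepsilon}}\Big).\tag{7}$$

*Applying the covert channel.* Put $C_3=6e^{2c\varepsilon}$ and $m=16C_2C_3T^2\delta$. Suppose that $q^2mt\le e^{-2c\varepsilon}/4$. Lemma 4 then gives $\mathbb E\min\{m,L_t\}\le C_3\delta$, and hence $\Pr[L_t>m]\le C_3\delta/m$.

When $L_t\le m$, use $G_k\le R_kL_t$, which follows from (4). Otherwise use $G_k\le F_k$. By Cauchy–Schwarz, (3) and (7),
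$$\sum_{k<T}\mathbb EG_k\le C_3\delta\sum_{k<T}R_k+T\sqrt{\frac{C_2C_3\delta}m}\le\frac{C_1C_3}b+\frac14.$$
For a sufficiently large constant $b$, this contradicts (6). Therefore $q=\Omega((mt)^{-1/2})$. Substituting $m=O(\delta\ln^2(1/\delta))$ and $t=O(\delta^{c/(c-1)})$ completes the proof. ∎

## 4 Reduction to Small Width

We now construct the implementation. Its parameters are $a\ge1$, $K\ge e^\varepsilon$ and $M\ge1$. Define
$$g(u)=\min\{1,u^{-a}\}\,\mathbf 1[u\le K],\qquad I=\int_0^Kg(u)\,du\ge1,$$
with the convention $g(\tau/0)=0$. The exponent $a$ controls the loss in $\varepsilon$. The truncation at $K$ controls the width, and the cap at one makes the total weight concentrate.

> **Algorithm 1: Seeded Implementation**
>
> **Seed:** independent Poisson processes $\Pi_y$ of rate $M$ on $(0,K]$ for $y\in[n]$, and an independent uniform $U\in(0,1)$.
>
> **Input:** a database $D$.
>
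> 1. Set $w_D(y)=\frac1{MI}\sum_{\tau\in\Pi_y}g(\tau/P_D(y))$ and $Z_D=\sum_yw_D(y)$.
> 2. If $Z_D>0$, use private coins to output $y$ with probability $w_D(y)/Z_D$.
> 3. Otherwise output the $U$-quantile of $P_D$.

**Lemma 8.** Algorithm 1 implements $\mathcal A$ and has width $MK+1$. For all neighbours and all $\theta\in(0,1/2]$,
$$\Delta_{a\varepsilon+3\theta}(D,D')\le\frac{d_\varepsilon(P_D,P_{D'})+\Gamma}{1-\theta}+4e^{-M\theta^2/3},\qquad\Gamma=\varepsilon\Big(\frac{e^\varepsilon}K\Big)^{a-1}.$$
If $a=1$ and $\mathcal A$ is $\varepsilon$-pDP, the bound also holds with $\Gamma=\rho\varepsilon/\ln K$.

*Proof.* For each $y$, the rescaled points $\tau/P_D(y)$ that lie in $(0,K]$ form a Poisson process of rate $MP_D(y)$. Their union is a process of rate $M$, whose labels $y$ are independent samples from $P_D$ and are independent of the positions. Step 2 selects a point using only the positions, so its label has law $P_D$. The same is true of the output in Step 3. The expected number of points is $MK$, which gives the width.

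We next compare the unnormalised weights. Fix $y$, and write $p=P_D(y)$, $p'=P_{D'}(y)$ and $\bar p=\min\{p,e^\varepsilon p'\}$. Since $g$ is nonincreasing and the positive part is subadditive,
$$\mathbb E\big(w_D(y)-e^{a\varepsilon}w_{D'}(y)\big)_+\le\frac1I\int_0^K\big(g(\tau/p)-g(\tau/\bar p)\big)d\tau+\frac1I\int_0^K\big(g(\tau/\bar p)-e^{a\varepsilon}g(\tau/p')\big)_+d\tau.$$
The first term equals $p-\bar p$, and these terms sum to $d_\varepsilon(P_D,P_{D'})$.

The second integrand vanishes unless $Kp'<\tau\le K\bar p$. So the second term is zero if $\bar p\le p'$, and otherwise equals
$$\frac{\bar p}I\int_{Kp'/\bar p}^Ku^{-a}\,du\le\frac{\bar p\ln(\bar p/p')}I\Big(\frac{e^\varepsilon}K\Big)^{a-1}.$$
These terms sum to at most $\varepsilon(e^\varepsilon/K)^{a-1}$.

In the pure case with $a=1$, we have $\bar p=p$ and $I=1+\ln K$. Under $P_{D'}$, the ratio $r=p/p'$ has mean one and lies in $[e^{-\varepsilon},e^\varepsilon]$. Bounding the convex function $(r\ln r)_+$ by its chord gives
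$$\mathbb E(r\ln r)_+\le\varepsilon e^\varepsilon\,\frac{1-e^{-\varepsilon}}{e^\varepsilon-e^{-\varepsilon}}=\rho\varepsilon.$$
Thus, in either case,
$$\mathbb E\,d_{a\varepsilon}(w_D,w_{D'})\le d_\varepsilon(P_D,P_{D'})+\Gamma.$$

Finally, $MZ_D$ is a compound Poisson variable with mean $M$ and jumps in $[0,1]$. The Chernoff bound gives $\Pr[|Z_D-1|>\theta]\le2e^{-M\theta^2/3}$. If both $Z_D$ and $Z_{D'}$ lie in $[1-\theta,1+\theta]$, then $Z_{D'}/Z_D\le e^{3\theta}$, so
$$d_{a\varepsilon+3\theta}(P_{D,s},P_{D',s})\le\frac{d_{a\varepsilon}(w_D,w_{D'})}{1-\theta}.$$
On the remaining seeds the divergence is at most one. ∎

**Proposition 9.** For sufficiently small $\delta$, the following hold.

1. Let $c>1$. Every $(\varepsilon,\delta/2)$-aDP algorithm has an implementation with width $\tilde O(\delta^{-1/(c-1)})$ and margin $1/\ln(1/\delta)$ at $(c\varepsilon,\delta)$.
2. Every $\varepsilon$-pDP algorithm has an implementation with width $e^{\rho\varepsilon/\delta}\delta^{-O(1)}$ and margin $\delta^2$ at $(\varepsilon,\delta)$.

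*Proof.* For the first claim, take
$$\theta=\frac1{\ln(1/\delta)},\quad a=c-\frac{4\theta}\varepsilon,\quad K=e^\varepsilon\Big(\frac{8\varepsilon}\delta\Big)^{1/(a-1)},\quad M=\frac3{\theta^2}\ln\frac{32}\delta.$$
Then $\Gamma=\delta/8$, and Lemma 8 gives
$$\Delta_{c\varepsilon-\theta}\le\frac{5\delta}{8(1-\theta)}+\frac\delta8\le(1-\theta)\delta.$$
Since $1/(a-1)=1/(c-1)+O(\theta)$, we have $K=O(\delta^{-1/(c-1)})$.

For the second claim, take
$$\theta=\delta^2,\quad a=1,\quad\ln K=\frac{\rho\varepsilon}{\delta-6\delta^2},\quad M=\frac3{\theta^2}\ln\frac4\theta.$$
By (1) and Lemma 8,
$$\Delta_{\varepsilon-\theta}\le\Delta_{\varepsilon+3\theta}+4\theta\le\frac{\delta-6\delta^2}{1-\delta^2}+5\delta^2\le(1-\theta)\delta.$$
Here $\ln K=\rho\varepsilon/\delta+O(1)$, which gives the width. ∎

## 5 No Information Setting

The tester draws a seed and an output $y$. It then replays the seed on both databases and records which one produces $y$ more often. Rare outputs take longer to recur, but they are also drawn less often, so the expected waiting time is proportional to the width.

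For $\pi\in(0,1]$, let
$$\Phi_\varepsilon(\pi)=\Big(1-e^\varepsilon\,\frac{1-\pi}\pi\Big)_+.$$

> **Algorithm 2: Replay Tester**
>
> **Input:** neighbours $D,D'$ and parameters $\varepsilon',\delta,\theta,J$.
>
> 1. Set $\zeta=\theta e^{-\varepsilon'}/64$, $\ell=\lceil\zeta^{-2}\ln(16/(\theta\delta))\rceil$ and $k=\lceil200/(\theta^2\delta)\rceil$.
> 2. Repeat $k$ times:
>    - Draw a fresh seed $s$, and query $(D,s)$ to obtain $y$.
>    - Query $(D,s)$ or $(D',s)$, choosing by a fair coin each time, until $y$ has appeared $\ell$ more times.
>    - Let $X$ count those appearances that came from $D$. Set $\hat\pi=\min\{1,X/\ell+\zeta\}$ and record the score $V=\Phi_{\varepsilon'}(\hat\pi)$.
> 3. ACCEPT if the average score is at most $(1-3\theta/8)\delta$. Otherwise REJECT.
>
> Stop and REJECT if the number of queries would exceed $10k(1+2\ell J)$.

**Proposition 10.** Algorithm 2 verifies $(\varepsilon',\delta)$-DP for every seeded algorithm with width $J$ and margin $\theta$ at $(\varepsilon',\delta)$. It makes $O\big(J\delta^{-1}\theta^{-4}\ln\frac1{\theta\delta}\big)$ queries.

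Soundness does not depend on the width of the box. A large width can cause a timeout, but a timeout leads to rejection.

*Proof.* First ignore the query limit, and consider any box $\{P_{D,s}\}$. Each round ends almost surely, because $P_{D,s}(y)>0$. Given $s$ and $y$, the count $X$ is binomial with parameters $\ell$ and
$$\pi=\frac{P_{D,s}(y)}{P_{D,s}(y)+P_{D',s}(y)}.$$
Moreover, $\mathbb E\,\Phi_\varepsilon(\pi)=\Delta_\varepsilon(D,D')$ for every $\varepsilon$.

By Hoeffding's inequality, $\pi\le\hat\pi\le\pi+2\zeta$ except with probability at most $\theta\delta/8$. On this event we claim that
$$\Phi_{\varepsilon'}(\pi)\le V\le\frac{\Phi_{\varepsilon'-\theta}(\pi)}{1-\theta/4}.\tag{8}$$
The first inequality is monotonicity. For the second, assume $V>0$. Then $\hat\pi>1/2$ and $\pi>1/4$, so $e^{\varepsilon'}(1/\pi-1/\hat\pi)\le16e^{\varepsilon'}\zeta=\theta/4$. Hence
$$\Phi_{\varepsilon'-\theta}(\pi)\ge1-e^{-\theta}(1-V)-\theta/4\ge(1-\theta/4)V,$$
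where the last step uses $V\le1$ and $e^{-\theta}\le1-\theta/4$.

By (8), a box with margin $\theta$ has $\mathbb EV\le(1-5\theta/8)\delta$. A box with $\Delta_{\varepsilon'}(D,D')>\delta$ has $\mathbb EV\ge(1-\theta/8)\delta$. The mean is at distance at least $\theta\delta/4$ from the threshold in the first case, and at least $\theta\,\mathbb EV/4$ in the second. Since $\operatorname{Var}V\le\mathbb EV$, Chebyshev's inequality bounds the error probability by $1/10$ in both cases.

The query limit only adds rejections, so soundness follows. For a box of width $J$, the expected number of queries in one round is
$$1+\mathbb E_s\sum_{y\in\operatorname{supp}P_{D,s}}P_{D,s}(y)\,\frac{2\ell}{P_{D,s}(y)+P_{D',s}(y)}\le1+2\ell J.$$
By Markov's inequality, the limit is exceeded with probability at most $1/10$. This proves completeness. ∎

**Theorem 11 (Upper bound).** The following hold in the no information setting.

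1. For $c>1$, every $(\varepsilon,\delta/2)$-aDP algorithm has an implementation that is $(c\varepsilon,\delta)$-verifiable with $\tilde O(\delta^{-1-1/(c-1)})$ queries.
2. Every $\varepsilon$-pDP algorithm has an implementation that is $(\varepsilon,\delta)$-verifiable with $e^{\rho\varepsilon/\delta}\delta^{-O(1)}$ queries.

*Proof.* Combine Propositions 9 and 10. The width and margin depend only on $\varepsilon$, $c$ and $\delta$. ∎

The same implementation passes the test at every pair. We can therefore verify random approximate DP by sampling pairs, as Gilbert and McMillan (2018) do. Draw $\lceil3/\gamma\rceil$ neighbouring pairs, test each in both orders by a majority of $O(\ln(2/\gamma))$ runs, and accept if all pass. This rejects any box for which a random pair violates the guarantee with probability more than $\gamma$. For $c=2$, the total cost is $\tilde O(\delta^{-2}\gamma^{-1}\ln(2/\gamma))$. Up to logarithms, this is their bound with the factor $n$ removed.

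Proposition 10 also shows why the lower bounds need many databases. Any $\varepsilon$-pDP pair $(P_0,P_1)$ is a post-processing of randomised response (Kairouz, Oh and Viswanath, 2015). Explicitly,
$$P_i=\rho Q_i+(1-\rho)Q_{1-i},\qquad Q_i=\frac{\rho P_i-(1-\rho)P_{1-i}}{2\rho-1}.$$
Let the seed be $(y_0,y_1)\sim Q_0\times Q_1$. On database $i$, output $y_i$ with probability $\rho$ and $y_{1-i}$ otherwise. This implementation has width two and is $\varepsilon$-pDP for every seed. By (1) it has margin $\delta/2$ at $(\varepsilon,\delta)$, so $\delta^{-O(1)}$ queries suffice. At $(c\varepsilon,\delta)$ with $c>1$ it has constant margin, so $\tilde O(1/\delta)$ queries suffice.

## 6 Full Information (FI) Setting

With a description, the tester only needs to check that the box is close to it on an average seed. The margin lets us measure closeness in Hellinger distance, for which we use the following identity tester.

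**Lemma 12 (Daskalakis, Kamath and Wright, 2018, Theorem 1).** Given a distribution $p$ on $k$ points and $\eta\in(0,1]$, $O(\sqrt k/\eta)$ samples from an unknown $\tilde p$ suffice to distinguish $\tilde p=p$ from $H^2(\tilde p,p)\ge\eta$ with probability at least $2/3$.

Merging all points outside the support of $p$ does not change $H^2(\tilde p,p)$. We may therefore take $k=|\operatorname{supp}p|+1$.

A dishonest box could deviate slightly on most seeds or substantially on a few. We cover all cases using Levin's work investment strategy (see Goldreich, 2017).

> **Algorithm 3: FI Tester**
>
> **Input:** neighbours $D,D'$ and a description $\{P_{D,s}\}$ with width $J$ and margin $\theta$ at $(\varepsilon',\delta)$.
>
> 1. Set $\eta=\theta^2\delta e^{-\varepsilon'}/12$ and $\eta_j=2^{-j}$. Choose $\Lambda$ so that $\eta_{\Lambda-1}\in(\eta/4,\eta/2]$.
> 2. For each $j=0,\dots,\Lambda-1$, draw $\lceil6\Lambda\eta_j/\eta\rceil$ seeds.
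> 3. For each such seed, and for both databases, compare the box with its description using Lemma 12 at distance $\eta_j$. Take the majority of $O(\Lambda)$ runs.
> 4. ACCEPT if every comparison accepts. Otherwise REJECT.
>
> Stop and REJECT if the number of queries would exceed a sufficiently large constant times $\Lambda^3\sqrt J/\eta$.

**Theorem 13 (FI upper bound).** Algorithm 3 verifies $(\varepsilon',\delta)$-DP with $O\big(\sqrt J\,\delta^{-1}\theta^{-2}\ln^3\frac1{\theta\delta}\big)$ queries. Consequently, the following hold in the FI setting.

1. For $c>1$, every $(\varepsilon,\delta/2)$-aDP algorithm has an implementation that is $(c\varepsilon,\delta)$-verifiable with $\tilde O(\delta^{-1-1/(2(c-1))})$ queries.
2. Every $\varepsilon$-pDP algorithm has an implementation that is $(\varepsilon,\delta)$-verifiable with $e^{\rho\varepsilon/(2\delta)}\delta^{-O(1)}$ queries.

The first bound matches Theorem 6 up to logarithmic factors. The second matches Theorem 5, including the constant in the exponent.

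*Proof.* There are $O(\Lambda/\eta)$ comparisons. With $O(\Lambda)$ repetitions each, the probability that any of them errs is at most $1/10$. By Jensen's inequality, the expected number of queries is
$$\sum_{j<\Lambda}O\Big(\frac{\Lambda\eta_j}\eta\cdot\Lambda\cdot\frac{\sqrt J}{\eta_j}\Big)=O\Big(\frac{\Lambda^3\sqrt J}\eta\Big).$$
The query limit is thus exceeded with probability at most $1/10$, and completeness follows.

For soundness, we use the inequality
$$u\le(1+\theta/2)\,v+\frac3\theta\big(\sqrt u-\sqrt v\big)^2\qquad(u,v\ge0).$$
Fix a seed. Let $p,p'$ be the described distributions, and let $\tilde p,\tilde p'$ be those of the box. For every event $E$,
$$\begin{aligned}\tilde p(E)&\le(1+\theta/2)\,p(E)+\tfrac3\theta H^2(\tilde p,p),\\ p(E)&\le e^{\varepsilon'-\theta}p'(E)+d_{\varepsilon'-\theta}(p,p'),\\ p'(E)&\le(1+\theta/2)\,\tilde p'(E)+\tfrac3\theta H^2(\tilde p',p').\end{aligned}$$
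Since $(1+\theta/2)^2\le e^\theta$, these combine to give
$$d_{\varepsilon'}(\tilde p,\tilde p')\le(1+\theta/2)\,d_{\varepsilon'-\theta}(p,p')+\frac{3e^{\varepsilon'}}\theta\big(H^2(\tilde p,p)+H^2(\tilde p',p')\big).$$
If both Hellinger terms have mean at most $\eta$ over the seed, then the box satisfies
$$\Delta_{\varepsilon'}(D,D')\le(1+\theta/2)(1-\theta)\delta+\theta\delta/2\le\delta.$$

For a box that must be rejected, one of the two Hellinger terms, say $X(s)\in[0,2]$, therefore has mean greater than $\eta$. Pointwise,
$$X\le\frac\eta2+\sum_{j<\Lambda}\eta_j\mathbf 1[X>\eta_j].$$
So some $j$ has $\Pr[X>\eta_j]\ge\eta/(2\Lambda\eta_j)$. Step 2 finds such a seed at level $j$ with probability at least $1-e^{-3}$. The tester therefore rejects with probability at least $1-e^{-3}-1/10>2/3$.

The two consequences follow by substituting the widths and margins of Proposition 9. ∎
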